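# A Short Proof of the Katsuno-Mendelzon-Style Characterization of AGM Base Revision in Monotonic Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falakh, Rudolph, and Sauerwald showed that, in every logic with a classical model-theoretic semantics, the AGM base revision operators are exactly the operators compatible with min-friendly faithful assignments. We give a short, self-contained proof. The preference relation is defined so that its totality needs no postulate, and a single chain of three inclusions then does the work of the remaining lemmas of the original argument. As an application, we reprove the characterization of total preorder representability by critical loops of arbitrary length, for finite bases over a set of interpretations and assuming the axiom of choice.

## 1 Introduction

An agent who learns something that contradicts her beliefs must decide which of them to give up. The postulates of Alchourrón, Gärdenfors, and Makinson [2] (AGM) constrain this decision. For propositional logic over a finite signature, Katsuno and Mendelzon [12] (KM) showed that obeying the postulates amounts to keeping the best models of the new information under a suitable total preorder.

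In other logics, such as Horn logic, preorders do not suffice [6]. Falakh, Rudolph, and Sauerwald [8] (FRS) found the right substitute, namely total relations that are *min-friendly*, and proved a representation theorem for arbitrary monotonic logics. They later extended it to more general kinds of bases [9, 10]. The proof in [8] extracts a relation from the operator and establishes its properties in five successive lemmas.

In this paper, we show that these properties need not be treated separately. They all come down to one fact: *if $y$ survives revision by $\Gamma$, then the survivors are exactly the models of $\Gamma$ that are at least as good as $y$.* Our contributions are as follows:

- We prove the FRS representation theorem at full strength, without external results. The direction from postulates to assignments applies each of the postulates (G5) and (G6) exactly once.
- We show that the proof also covers the abstract and syntax-dependent variants for finite bases, as well as the base logics of [10].
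- We reuse the argument to characterize the logics in which total preorders suffice (for finite bases over a set of interpretations, with the axiom of choice).

The theorems are due to FRS, and our tools come from revealed preference theory (cf. Section 8). The entire proof of the main theorem is in Sections 4 and 5.

## 2 Preliminaries

A *logic* consists of a set $\mathcal L$ of sentences, a class $\Omega$ of interpretations, and a satisfaction relation $\models$ between them. No connectives, compactness, or finiteness are assumed. A *base* is a finite subset of $\mathcal L$. We write $[\Gamma]$ for the collection of interpretations satisfying every sentence of the base $\Gamma$, so that
$$[\Gamma\cup\Delta]=[\Gamma]\cap[\Delta]\qquad\text{and}\qquad[\emptyset]=\Omega .$$
A base $\Gamma$ is *consistent* if $[\Gamma]\neq\emptyset$, and *consistent with* $\Delta$ if $[\Gamma\cup\Delta]\neq\emptyset$. We write $\Gamma\models\Delta$ for $[\Gamma]\subseteq[\Delta]$ and $\Gamma\equiv\Delta$ for $[\Gamma]=[\Delta]$. A *base change operator* $\circ$ maps any two bases $K,\Gamma$ to a base $K\circ\Gamma$.

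A relation $\preceq$ on $\Omega$ is *total* if $x\preceq y$ or $y\preceq x$ for all $x,y$, including $x=y$. We write $x\prec y$ if $x\preceq y$ and $y\not\preceq x$. For $A\subseteq\Omega$, let
$$\min(A,\preceq)=\{x\in A\mid x\preceq y\text{ for all }y\in A\}.$$

## 3 Base Revision in Monotonic Logics

We use the postulates and definitions of [8]. The postulates are:

- **(G1)** $K\circ\Gamma\models\Gamma$.
- **(G2)** If $K\cup\Gamma$ is consistent, then $K\circ\Gamma\equiv K\cup\Gamma$.
- **(G3)** If $\Gamma$ is consistent, then so is $K\circ\Gamma$.
- **(G4)** If $K\equiv K'$ and $\Gamma\equiv\Gamma'$, then $K\circ\Gamma\equiv K'\circ\Gamma'$.
- **(G5)** $(K\circ\Gamma)\cup\Delta\models K\circ(\Gamma\cup\Delta)$.
- **(G6)** If $(K\circ\Gamma)\cup\Delta$ is consistent, then $K\circ(\Gamma\cup\Delta)\models(K\circ\Gamma)\cup\Delta$.

**Definition 1 (assignment, faithful, compatible).** An *assignment* provides a total relation $\preceq_K$ on $\Omega$ for each base $K$. It is *faithful* if:

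- **(F1)** $y\prec_K x$ fails whenever $y,x\in[K]$;
- **(F2)** $y\prec_K x$ holds whenever $y\in[K]$ and $x\notin[K]$;
- **(F3)** equivalent bases receive the same relation.

It is *compatible* with $\circ$ if $[K\circ\Gamma]=\min([\Gamma],\preceq_K)$ for all $K$ and $\Gamma$.

**Definition 2 (min-friendly).** A relation $\preceq$ is *min-complete* if $\min([\Gamma],\preceq)\ne\emptyset$ for every consistent base $\Gamma$. It is *min-retractive* if, for every base $\Gamma$, the conditions $y\in\min([\Gamma],\preceq)$, $x\in[\Gamma]$, and $x\preceq y$ imply $x\in\min([\Gamma],\preceq)$. An assignment is *min-friendly* if all its relations have both properties.

## 4 The Approach

We restate two of these notions in terms of the *cone* ${\downarrow}y=\{x\in\Omega\mid x\preceq y\}$.

**Observation 1.** *A relation $\preceq$ is min-retractive iff, for every base $\Gamma$,*
$$\min([\Gamma],\preceq)=[\Gamma]\cap{\downarrow}y\qquad\text{for all }y\in\min([\Gamma],\preceq).$$

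Indeed, "$\subseteq$" always holds by the definition of $\min$, and "$\supseteq$" is the definition of min-retractivity.

**Observation 2.** *A total relation $\preceq_K$ satisfies (F1) and (F2) iff $[K]={\downarrow}y$ for all $y\in[K]$.*

Indeed, by totality, $y\prec_K x$ just means $x\notin{\downarrow}y$. So (F1) is "$\subseteq$" and (F2) is "$\supseteq$".

## 5 The Representation Theorem

**Theorem 1 (FRS [8, Theorem 2]).** *In any logic, a base change operator satisfies (G1)–(G6) iff some min-friendly faithful assignment is compatible with it.*

The two directions are Propositions 2 and 3.

### 5.1 From Postulates to Assignments

We first record when $x$ survives a revision in which $y$ was a competitor. Pairs left uncompared are then declared ties.

**Definition 3.** Given $\circ$ and $K$, write $x\trianglelefteq_K y$ if some base $\Delta$, called a *witness*, satisfies $x\in[K\circ\Delta]$ and $y\in[\Delta]$. Define
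$$x\preceq_K y\quad\text{iff}\quad x\trianglelefteq_K y\ \text{ or not }\ y\trianglelefteq_K x .$$

This relation is total for every operator: if $x\preceq_K y$ fails, then $y\trianglelefteq_K x$, and so $y\preceq_K x$.

**Proposition 2.** *If $\circ$ satisfies (G1)–(G6), then the assignment of Definition 3 is min-friendly, faithful, and compatible with $\circ$.*

*Proof.* By (G4), $\trianglelefteq_K$ depends only on $[K]$, which gives (F3). Fix $K$ and drop the subscript. Apart from totality, we use only the following immediate property of $\preceq$:

> **(A)** If $y\trianglelefteq x$, then $y\preceq x$. If moreover $x\preceq y$, then $x\trianglelefteq y$.

We claim that, for every base $\Gamma$ and every $y\in[K\circ\Gamma]$,
$$[K\circ\Gamma]\ \subseteq\ \min([\Gamma],\preceq)\ \subseteq\ [\Gamma]\cap{\downarrow}y\ \subseteq\ [K\circ\Gamma].\tag{1}$$
Each member of $[K\circ\Gamma]$ lies in $[\Gamma]$ by (G1), and is $\trianglelefteq$-below all of $[\Gamma]$ with witness $\Gamma$. By (A), this gives the first inclusion. The second holds because $y\in[\Gamma]$.

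For the third, let $x\in[\Gamma]$ and $x\preceq y$. Since $y\trianglelefteq x$, property (A) gives $x\trianglelefteq y$, say with witness $\Delta$. Then $(K\circ\Gamma)\cup\Delta$ is consistent, as it has the model $y$. Hence
$$x\in[(K\circ\Delta)\cup\Gamma]\ \overset{\text{(G5)}}{\subseteq}\ [K\circ(\Gamma\cup\Delta)]\ \overset{\text{(G6)}}{\subseteq}\ [K\circ\Gamma].\tag{2}$$

So all sets in (1) are equal, and the required properties can be read off.

- *Compatibility and min-completeness.* If $\Gamma$ is consistent, (G3) supplies a $y$, so $\min([\Gamma],\preceq)=[K\circ\Gamma]\neq\emptyset$. Otherwise both sets are empty, by (G1).
- *Min-retractivity.* By compatibility, (1) applies to every $y\in\min([\Gamma],\preceq)$. It gives the equation of Observation 1.
- *(F1) and (F2).* If $y\in[K]$, then $[K\circ\emptyset]=[K]$ by (G2). So (1) with $\Gamma=\emptyset$ gives the equation of Observation 2. ∎

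### 5.2 From Assignments to Postulates

**Proposition 3.** *An operator $\circ$ compatible with a min-friendly faithful assignment satisfies (G1)–(G6).*

*Proof.* Given compatibility, (G1) follows from the definition of $\min$, (G3) from min-completeness, and (G4) from (F3). Fix $K$. By Observation 1, $[K\circ\Gamma]=[\Gamma]\cap{\downarrow}y$ whenever $y$ is $\preceq_K$-minimal in $[\Gamma]$.

For (G2), pick $y\in[K\cup\Gamma]$. By (F1), (F2), and totality, $y$ is minimal in $\Omega$, hence in $[\Gamma]$. With Observation 2, we get $[K\circ\Gamma]=[\Gamma]\cap{\downarrow}y=[\Gamma]\cap[K]$.

Postulates (G5) and (G6) are trivial unless there is some $y\in[K\circ\Gamma]\cap[\Delta]$. Such a $y$ is minimal in $[\Gamma]$, hence in $[\Gamma\cup\Delta]$. Both postulates then follow from
$$[K\circ(\Gamma\cup\Delta)]=[\Gamma]\cap[\Delta]\cap{\downarrow}y=[K\circ\Gamma]\cap[\Delta].\qquad∎$$

This completes the proof of Theorem 1.

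## 6 Abstract Representation Theorem and Other Variants

Call an assignment *min-expressible* if each $\min([\Gamma],\preceq_K)$ has the form $[\Delta]$ for some base $\Delta$.

**Corollary 4 ([8, Theorem 10]).** *Let $\mathfrak R$ map pairs of bases to subsets of $\Omega$. The following are equivalent:*

1. *Some operator satisfying (G1)–(G6) has $[K\circ\Gamma]=\mathfrak R(K,\Gamma)$ for all $K,\Gamma$.*
2. *Some min-expressible min-friendly faithful assignment has $\min([\Gamma],\preceq_K)=\mathfrak R(K,\Gamma)$ for all $K,\Gamma$.*

*Proof.* Given the operator, apply Proposition 2. The bases $K\circ\Gamma$ express the minima. Given the assignment, choose for $K\circ\Gamma$ a base expressing $\min([\Gamma],\preceq_K)$ and apply Proposition 3. ∎

In Section 5, (G4) and (F3) serve only to derive each other. For finite bases, both may therefore be deleted from Theorem 1, which is the syntax-dependent variant noted in [8].

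A *base logic* [10] allows any family of sets of sentences as bases, together with an operation $\uplus$ on this family satisfying $[\Gamma\uplus\Delta]=[\Gamma]\cap[\Delta]$.

**Corollary 5.** *Theorem 1 holds in every base logic, with $\uplus$ in place of $\cup$.*

*Proof.* Section 5 uses only two further facts about bases. The first is $\Delta\cup\Gamma=\Gamma\cup\Delta$ in (2), for which (G4) can be used instead.

The second is the availability of the input $\emptyset$. In its place, adjoin a formal input $\top$ that is neutral for $\uplus$, put $[\top]=\Omega$ and $K\circ\top=K$, and allow $\top$ as a witness. The new instances of (G1), (G5), and (G6) are trivial or follow from (G2). Thus (1) holds for all inputs including $\top$, and $\top$ takes over the role of $\emptyset$. Postulate (G3) is needed only for actual bases. ∎

## 7 Total Preorder Representability

In this section, bases are finite, $\Omega$ is a set, and we assume the axiom of choice. An operator is *total preorder representable* if it is compatible with a faithful assignment of min-complete transitive relations.

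The obstruction described in [8] is a loop of three bases. The later versions [9, 10] allow longer loops. We restate that notion from memory, and our proofs rely only on the form given here.

**Definition 4 (critical loop).** Let $n\ge3$, with indices read modulo $n$. Let $\Gamma_0,\dots,\Gamma_{n-1}$ be bases and put $U=\bigcup_i[\Gamma_i]$. They form a *critical loop* if there are a base $K$ and bases $\Theta_0,\dots,\Theta_{n-1}$ with nonempty, pairwise disjoint model sets $[\Theta_i]$ such that:

- **(L1)** $[K]\cap U=\emptyset$;
- **(L2)** $[\Theta_i]\cup[\Theta_{i+1}]\subseteq[\Gamma_i]$ for all $i$;
- **(L3)** whenever a base $\Delta$ is consistent with $\Theta_i$ for at least three indices $i$, some consistent base $\Delta'$ has $[\Delta']\subseteq[\Delta]\setminus U$.

**Proposition 6.** *If there is a critical loop, then some operator satisfying (G1)–(G6) is not total preorder representable.*

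*Proof.* We adapt the construction of [8, Proposition 11]. Call a base *outer* if it has no model in $U$. Well-order the outer bases with $K$ first, as (L1) permits. For each base $\Gamma$, select $g(\Gamma)$ as follows.

- If $\Gamma$ is consistent with some outer base, take the first such base.
- Otherwise, by (L3), $\Gamma$ is consistent with at most two of the $\Theta_i$. Take the one of least index, except that $\Theta_{n-1}$ wins against $\Theta_0$. If there is none, take $\emptyset$.

For $K'\equiv K$, put $K'\circ\Gamma=\Gamma\cup g(\Gamma)$. For any other $K'$, use the same formula with $g(\Gamma)=K'$ if $K'$ is consistent with $\Gamma$, and $g(\Gamma)=\emptyset$ if not.

Postulates (G1)–(G4) are immediate. If $\Gamma\cup g(\Gamma)\cup\Delta$ is consistent, then passing from $\Gamma$ to $\Gamma\cup\Delta$ keeps the selected candidate available and adds no new one. So $g(\Gamma\cup\Delta)=g(\Gamma)$, which gives (G5) and (G6).

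No outer base is consistent with $\Gamma_i$, so (L2) yields $[K\circ\Gamma_i]=[\Theta_i]$. Pick $x_i\in[\Theta_i]$. A compatible assignment has $x_i\preceq_K x_{i+1}$ for all $i$. If $\preceq_K$ were transitive, we would get $x_1\preceq_K x_0$ and then $x_1\in\min([\Gamma_0],\preceq_K)=[\Theta_0]$, contradicting disjointness. ∎

For the converse, let $\circ$ satisfy (G1)–(G6), and write $\trianglelefteq$ for $\trianglelefteq_K$. A *cycle* of length $n$ is a sequence $x_0\trianglelefteq x_1\trianglelefteq\dots\trianglelefteq x_n=x_0$. A step $x\trianglelefteq y$ is *reversible* if $y\trianglelefteq x$, and a cycle is *strict* if it has an irreversible step. The last inclusion of (1), together with (A), gives:

> **(W)** If $y\in[K\circ\Gamma]$, $x\in[\Gamma]$, and $x\trianglelefteq y$, then $x\in[K\circ\Gamma]$.

**Lemma 7.** *If $\circ$ satisfies (G1)–(G6) and some $\trianglelefteq_K$ has a strict cycle, then there is a critical loop.*

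*Proof.* Take a shortest strict cycle $(x_i)$, numbered so that $x_0\trianglelefteq x_1$ is irreversible. Its length $n$ is at least 3. Let $\Gamma_i$ witness $x_i\trianglelefteq x_{i+1}$. Irreversibility gives $x_1\notin[K\circ\Gamma_0]$. Put
$$\Theta_i=(K\circ\Gamma_i)\cup\Gamma_{i-1}.$$
Then $x_i\in[\Theta_i]$, and (L2) holds by (G1).

Any choice of $y_i\in[\Theta_i]$ gives a cycle with the same witnesses, and this cycle is again strict. Indeed, if $y_1\trianglelefteq y_0$, then (W) gives $y_1\in[K\circ\Gamma_0]$. As $\Gamma_1$ witnesses $x_1\trianglelefteq y_1$, (W) then gives $x_1\in[K\circ\Gamma_0]$, which is false. Being shortest, every such cycle $(y_i)$ has two properties.

(a) *The $y_i$ are distinct.* Otherwise the cycle splits into two shorter ones, one of them strict. Since the choice of the $y_i$ was arbitrary, the sets $[\Theta_i]$ are pairwise disjoint.

(b) *If $y_i\trianglelefteq y_j$, then $j\in\{i-1,i,i+1\}$.* Otherwise the cycle $y_i,y_j,y_{j+1},\dots,y_i$ is shorter than $n$, so all its steps are reversible. Then $y_j,y_i,y_{i+1},\dots,y_j$ is also a cycle shorter than $n$, and its steps are reversible too. But these two cycles cover all steps of the strict cycle $(y_i)$.

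*Condition (L1).* If $K$ is consistent with $\Gamma_i$, then $x_i\in[K]$ by (G2), so $K$ is consistent with $\Gamma_{i-1}$. Continuing around the cycle gives $x_1\in[K]\cap[\Gamma_0]=[K\circ\Gamma_0]$, which is false.

*Condition (L3).* Given $\Delta$, choose the $y_i$ so that three of them lie in $[\Delta]$, and put $\Delta'=K\circ\Delta$. By (G1) and (G3), it suffices to rule out the existence of some $z\in[\Delta']\cap[\Gamma_m]$.

Suppose there is such a $z$. One of the three indices, say $t$, lies outside $\{m+1,m+2\}$. The cycle
$$y_m\trianglelefteq z\trianglelefteq y_t\trianglelefteq\dots\trianglelefteq y_m$$
has length $2+((m-t)\bmod n)<n$. Hence $y_t\trianglelefteq z$, and $y_t\in[\Delta']$ by (W). So $y_t$ is $\trianglelefteq$-below the other two chosen points, which by (b) are $y_{t-1}$ and $y_{t+1}$.

Now (W) gives $y_{t-1}\in[\Delta']$. Thus $y_{t-1}\trianglelefteq y_{t+1}$, and (b) forces $n=3$. But then $y_{t+1}\trianglelefteq y_{t-1}$, so $y_{t+1}\in[\Delta']$ by (W). The whole cycle lies in $[K\circ\Delta]$, so $\Delta$ witnesses the reverse of every step, a contradiction. ∎

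**Theorem 8 (cf. [9, 10]).** *Under the assumptions of this section, every operator satisfying (G1)–(G6) is total preorder representable iff the logic has no critical loop in the sense of Definition 4.*

*Proof.* Proposition 6 gives "only if". For "if", we follow Richter's argument [14]. It uses Szpilrajn's theorem [17] that every partial order on a set extends to a linear order.

Let $\trianglelefteq^*$ be the reflexive transitive closure of $\trianglelefteq_K$. Extend the partial order it induces on its equivalence classes to a linear order. This yields a total preorder $\preceq$ containing $\trianglelefteq^*$, such that $y\trianglelefteq^*x$ and $x\preceq y$ imply $x\trianglelefteq^*y$.

If $y\trianglelefteq x$ and $x\preceq y$, the step $y\trianglelefteq x$ therefore lies on a cycle. By Lemma 7, it is reversible. So $\preceq$ satisfies (A). Choosing one such preorder for each relation $\trianglelefteq_K$ ensures (F3), and the proof of Proposition 2 applies unchanged. ∎

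In particular, preorders suffice whenever the union of the model sets of two bases is again the model set of a base, since a base $\Delta$ with $[\Delta]=U$ violates (L3).

**Example.** Loops of length three are not enough. Take $\Omega=\{k,0,1,2,3\}$ and five sentences whose model sets are $\{k\}$ and the edges $\{0,1\},\{1,2\},\{2,3\},\{3,0\}$. The edges form a critical loop with $[K]=\{k\}$ and $[\Theta_i]=\{i\}$. For (L3), only $\Delta=\emptyset$ is relevant, and $\Delta'=K$ works.

A loop in the sense of [8, Definition 9] requires three bases, any two of which share a model outside the third. These would have to be three distinct, pairwise intersecting edges, which do not exist. So Theorem 13 of that preliminary report does need the correction to longer loops.

## 8 Related Work

The closest work is that of FRS [8, 9, 10], and we know of no simpler earlier proof of Theorem 1 than theirs. We compare with [8], which has the same setting as Section 5.

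There, $x$ is at least as good as $y$ if $y\in[K\circ\Gamma]$ implies $x\in[K\circ\Gamma]$ for every $\Gamma$ satisfied by both. Under the postulates, (1) shows that this is the same relation as in Definition 3. With their definition, however, totality has to be derived from (G5) and (G6) (their Lemma 3). The minimality of the surviving models needs a second argument from these postulates, within the three-part Lemma 4. Compatibility, min-friendliness, and faithfulness then take one lemma each (Lemmas 5–7).

With Definition 3, totality is automatic and the minimality of survivors needs only (G1). The three remaining lemmas become instances of (1), whose only substantial step is the line (2). In the converse direction, one cone formula replaces three separate arguments for (G2), (G5), and (G6).

Our ingredients have a long history in choice theory, whose connection with revision is developed by Rott [15] and Bonanno [4].

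- The relation $\trianglelefteq_K$ is the classical *revealed preference* relation [14, 16], and (W) is its *weak axiom*.
- Postulates (G5) and (G6) correspond to Arrow's choice axiom [3]. As we recall it, the passage from that axiom to the weak axiom on intersection-closed domains goes back to Hansson [11]. This is the computation (2), and a form of it occurs in [8, Lemma 4(b)].
- Turning incomparability into indifference is a standard device (cf. [5]). Mariotti [13] characterizes the weak axiom through relations that need not be transitive.

Delgrande, Peppas, and Woltran [7] and Aiguier et al. [1] also read preferences off revision outcomes, under different postulates. The former exclude cycles by an additional postulate.

To our recollection, the proof of the loop characterization in [10] also starts from a shortest cycle. Working with $\trianglelefteq_K$ spares us the removal of "detached pairs" carried out in [8], because such pairs never enter the relation.

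## 9 Conclusion

The FRS representation theorem reduces to the equation $[K\circ\Gamma]=[\Gamma]\cap{\downarrow}y$ for $y\in[K\circ\Gamma]$. Under the postulates, this equation holds for every total relation that agrees with revealed preference on the pairs which the latter compares. Filling in the other pairs with ties is always possible and proves the theorem. Filling them in transitively is possible whenever there is no strict cycle, and a shortest strict cycle produces a critical loop.
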